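\documentclass{article}
\usepackage{amsthm}
\usepackage{amsmath,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bL}{{\bf L}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\tA}{\widetilde{\bf A}}
\newcommand{\tP}{\widetilde{\bf P}}
\newcommand{\tQ}{\widetilde{\bf Q}}
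\newcommand{\tU}{\widetilde{\bf U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\mm}{\mu_{\min}}

\begin{document}

\title{Perturbation bounds for signal subspaces without expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic theory of Singular Spectrum Analysis rests on Nekrutkin's upper bound for the largest principal
angle between the perturbed and unperturbed signal subspaces. The original proof estimates Kato's series for the
perturbed projector term by term. In this paper the bound is obtained by taking norms in a single matrix identity.
The resulting inequality is valid for perturbations twice as large, and its constant is the best possible.
The same identity gives Nekrutkin's three theorems on the main terms of the approximation, again with smaller constants.
\end{abstract}

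\section{Introduction}
Subspace-based methods, such as Singular Spectrum Analysis \cite{GNZ01} and ESPRIT \cite{RK89}, share the
following scheme. A signal is arranged into a non-zero real $L\times K$ matrix $\bH$ of rank $d<\min(L,K)$, and the
column space of $\bH$ is called the \emph{signal subspace}. One observes only $\bH+\delta\bE$, where $\bE$ is a noise
matrix, and replaces the signal subspace by the span of the $d$ leading left singular vectors of $\bH+\delta\bE$.
If $\bP$ and $\tP$ are the orthogonal projectors onto these two spaces, then the error is measured by the spectral
norm $\|\tP-\bP\|$.

Nekrutkin \cite{N10} studied this error for long signals, when $\delta$ is fixed and the matrices grow. Put
\begin{gather*}
\bA=\bH\bH^\T,\qquad \tA=(\bH+\delta\bE)(\bH+\delta\bE)^\T,\qquad \bB=\tA-\bA,\qquad \bQ=\bI-\bP .
\end{gather*}
Let $\bS$ be the pseudoinverse of $\bA$, let $\mm$ be the least positive eigenvalue of $\bA$, and put
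$\beta=\|\bB\|/\mm$. The main theorem of that paper \cite[Theorem 2.3]{N10} states that for $\beta<1/4$
\begin{gather}
\label{eq:N}
\|\tP-\bP\|\leq 4C\,\frac{\|\bS\bB\bQ\|}{1-4\beta}\,,\qquad C=e^{1/6}/\sqrt{\pi}\approx 0.667 .
\end{gather}
It is accompanied by three theorems on the main terms of $\tP-\bP$ \cite[Theorems 2.4--2.6]{N10}.
The proofs start from Kato's expansion of $\tP$ \cite[ch.~II]{Kato66}. They locate a factor $\bS\bB\bQ$ or its transpose in each of the
$\binom{2p}{p}$ products of order $p$ and sum the estimates with the help of Stirling's formula. For the main terms,
infinite families of products have to be classified and summed separately. Later work quotes these inequalities,
see for instance \cite[Theorems 3.1 and 3.2]{IN17}, and we have not found another proof of them in the literature.

The aim of this paper is to remove the expansion from the argument. With $\tQ=\bI-\tP$, the matrix
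$\bX=\bP\tQ$ has the norm $\|\tP-\bP\|$ and satisfies
\begin{gather*}
\bX=\bS\bX\tA\tQ-\bS\bB\bX-\bS\bB\bQ\tQ .
\end{gather*}
Each of the first two terms on the right has norm at most $\beta\|\bX\|$. Hence
\begin{gather*}
\|\tP-\bP\|\leq \frac{\|\bS\bB\bQ\|}{1-2\beta}\qquad\mbox{for}\ \ \beta<1/2,
\end{gather*}
which contains \eqref{eq:N}. Weyl's eigenvalue inequality is the only result used without proof.

Several earlier ideas are involved. Deriving a linear equation for a product of two spectral projectors is the
method of Davis and Kahan \cite{DK70}. Multiplying such an equation by the inverse of the unperturbed matrix is a
device of relative perturbation theory, see Ipsen \cite{Ipsen00}. Splitting the perturbation along the
unperturbed projectors and absorbing one part into the left-hand side is the contraction argument of Jirak and Wahl
\cite{JW18}. The closest statement known to us is \cite[Lemma 5]{Wahl19}, which has a denominator of the same shape.
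It concerns a simple eigenvalue and a Hilbert--Schmidt norm weighted by the square root of the reduced resolvent.
In our problem the zero eigenvalue is in general multiple and splits under the perturbation, and the weight is $\bS$ itself.
Lastly, the use of a Sylvester equation to approximate an invariant subspace goes back at least to Stewart \cite{Stewart73}.

The weight $\bS$ is the reason why \eqref{eq:N} does not follow from the usual $\sin\theta$ theorem of \cite{DK70}, which gives
the bound $\|\bP\bB\bQ\|/(\mm-2\|\bB\|)$.

\begin{example}
Let $\bH={\rm diag}(a,1,0)$ with $a\geq1$, let $\bE$ have the only non-zero entry $1$ in position $(3,1)$, and take
$\delta=1/(10a)$. Then $\mm=1$ and $\beta\leq 0.11$. Here $\|\bP\bB\bQ\|=1/10$ for all $a$, while
$\|\bS\bB\bQ\|=1/(10a^2)$ is exactly the tangent of the largest principal angle.
\end{example}

Section \ref{sect:pert} contains the statements: the general bound is Theorem \ref{th:main}, and the main
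terms are treated in Theorem \ref{th:terms} and Corollary \ref{cor:terms}. Section \ref{sect:long} records what they
give for long signals. All proofs are collected in the Appendix.

\section{Perturbed signal subspaces}
\label{sect:pert}

\subsection{Notation and two standard facts}
We fix $\delta$ and keep the notation of the Introduction. Our $\bP,\bQ,\tP,\bS,\bB$ are the operators
$\bP_0^\perp,\bP_0,\bP_0^\perp(\delta),\bS_0,\bB(\delta)$ of \cite{N10}. Note that
\begin{gather}
\label{eq:S}
\bS\bA=\bP,\qquad \bS\bP=\bS,\qquad \bA\bQ={\bf 0},\qquad \|\bS\|\,\|\bB\|=\beta,
\end{gather}
and that $\tP$ and $\tQ$ commute with $\tA$. Denote
\begin{gather*}
s=\|\tP-\bP\|,\qquad \rho=\|\bS\bB\bQ\| ,
\end{gather*}
so that $\rho\leq\|\bS\bB\|\leq\beta$. Both parts of the next lemma are well known.

\begin{lemma}
\label{lem:std}
Let $\beta<1/2$.\\
1. The projector $\tP$ is uniquely defined, and $\|\tA\tQ\|\leq\|\bB\|$.\\
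2. $s=\|\bP\tQ\|=\|\bQ\tP\|$.
\end{lemma}

\subsection{The general bound}
\begin{theorem}
\label{th:main}
If $\beta<1/2$, then
\begin{gather}
\label{eq:main}
\|\tP-\bP\|\leq\frac{\|\bS\bB\bQ\|}{1-2\beta}\,.
\end{gather}
\end{theorem}

Since $4C>1$ and $1-2\beta\geq1-4\beta$, the inequality \eqref{eq:N} follows for every $\delta$ with $\beta<1/4$.
Thus Theorem \ref{th:main} contains \cite[Theorem 2.3]{N10} in full. The next assertion, which is not needed for
the upper bounds, shows that \eqref{eq:main} is precise.

\begin{proposition}
\label{prop:sharp}
1. If $\beta<1/2$, then $s\geq\rho/(1+2\beta)$.\\
2. For any $b\in(0,1/2)$ there is a family of examples with $\beta\to b$ and $s/\rho\to1/(1-2b)$.
\end{proposition}

\begin{remark}
1. In particular, for $\beta<1/2$ we have $\tP=\bP$ iff $\bS\bB\bQ={\bf 0}$. For a whole interval of values of $\delta$
this criterion is a part of \cite[Theorem 2.2]{N10}.\\
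2. The threshold $1/2$ cannot be raised. If $\bA={\rm diag}(1,0)$ and $\tA=\bI/2$, then $\beta=1/2$ and $\tP$ is
not uniquely defined.
\end{remark}

\subsection{Main terms}
Put $\bD=\bQ\bB\bQ=\delta^2\bQ\bE\bE^\T\bQ$ and consider the linear map
\begin{gather*}
\cM(\bZ)=\bZ+\bS\bB\bZ-\bS\bZ\bD
\end{gather*}
on $L\times L$ matrices. Any approximate solution of the equation $\cM(\bZ)=\bS\bB\bQ$ produces an approximation
of $\tP-\bP$.

\begin{theorem}
\label{th:terms}
If $\beta<1/2$ and $\bZ=\bP\bZ\bQ$, then
\begin{gather}
\label{eq:terms}
\big\|\tP-\bP-\bZ-\bZ^\T\big\|\leq\frac{s^2+\|\cM(\bZ)-\bS\bB\bQ\|}{1-2\beta}\,.
\end{gather}
\end{theorem}

The three main terms of \cite{N10} correspond to three choices of $\bZ$. Let $\bP_\mu$ be the orthogonal projector
onto the eigenspace of $\bA$ with eigenvalue $\mu$. With sums taken over the distinct positive eigenvalues of $\bA$, define
\begin{gather}
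\bL_1=\sum_{\mu>0}\frac{\bP_\mu\bB\bQ}{\mu}\,(\bI-\bD/\mu)^{-1},\nonumber\\
\bT_1=\sum_{i=0}^\infty(-1)^i\sum_{\mu_1,\ldots,\mu_i>0}
\Big(\prod_{k=1}^i\frac{\bP_{\mu_k}\bB}{\mu_k}\Big)\,\bL_1\prod_{k=1}^i(\bI-\bD/\mu_k)^{-1}.
\label{eq:T1}
\end{gather}
The main terms are $\bW_1=\bS\bB\bQ+\bQ\bB\bS$, $\ \bL=\bL_1+\bL_1^\T$, and $\bT=\bT_1+\bT_1^\T$.

\begin{corollary}
\label{cor:terms}
If $\beta<1/2$, then the series \eqref{eq:T1} converges, $\cM(\bT_1)=\bS\bB\bQ$, and
\begin{align}
\|\tP-\bP-\bW_1\|&\leq\frac{3\beta\rho}{(1-2\beta)^3}\,,\label{eq:W}\\
\|\tP-\bP-\bL\|&\leq\frac{2\|\bS\bB\|\,\rho}{(1-2\beta)^3}\,,\label{eq:L}\\
\|\tP-\bP-\bT\|&\leq\frac{s^2}{1-2\beta}\leq\frac{\rho^2}{(1-2\beta)^3}\,.\label{eq:T}
\end{align}
\end{corollary}

\begin{remark}
The hypotheses of Theorems 2.4, 2.5 and 2.6 of \cite{N10} imply $\beta<1/4$. These theorems bound the left-hand sides
of \eqref{eq:W}, \eqref{eq:L} and \eqref{eq:T} by $16C/(1-4\beta)$ times $\beta^2$, $\|\bS\bB\|\rho$ and $\rho^2$,
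respectively. For $\beta<1/4$ we have $(1-2\beta)^2\geq1-4\beta$ and $1-2\beta>1/2$, so
$(1-2\beta)^{-3}\leq2/(1-4\beta)$. Hence Corollary \ref{cor:terms} gives all three theorems, with the constants
$6$, $4$ and $2$ in place of $16C\approx10.66$.
\end{remark}

\section{Long signals}
\label{sect:long}
Now let $\bH$ and $\bE$ be the Hankel trajectory matrices of the first $N=L+K-1$ terms of a signal series and of a
noise series. We keep $\delta$ fixed and let $N\to\infty$. The bounds of Section \ref{sect:pert} do not depend on the
size of the matrices. Therefore \eqref{eq:main}, Proposition \ref{prop:sharp} and \eqref{eq:T} immediately give the following criterion.

\begin{corollary}
\label{cor:long}
Suppose that $\limsup_N\beta<1/2$. Then $\|\tP-\bP\|\to0$ iff $\|\bS\bB\bQ\|\to0$, these two norms are
of the same order, and
\begin{gather*}
\|\tP-\bP-\bT\|=O\big(\|\tP-\bP\|^2\big).
\end{gather*}
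\end{corollary}

Thus, under this condition, $\bS\bB\bQ$ determines the exact rate of convergence, and $\bT$ is a true main term whenever
convergence takes place.

\section{Appendix: Proofs}
We use the following elementary observation: if two matrices have orthogonal column spaces and orthogonal
row spaces, then the norm of their sum is the larger of their norms.

\vspace{3mm}
{\bf Proof of Lemma \ref{lem:std}}

\vspace{1mm}
\noindent
1. By Weyl's inequality \cite[ch.~III]{Bhatia97}, the ordered eigenvalues of the symmetric matrices $\bA$ and $\bA+\bB$
differ by at most $\|\bB\|$. So the $d$ largest eigenvalues of $\tA$ are at least $\mm-\|\bB\|>\|\bB\|$, and the
others are at most $\|\bB\|$ in absolute value.

2. Let the columns of $\bU$ and $\tU$ be orthonormal bases of the ranges of $\bP$ and $\tP$. Then
$\|\bP\tQ\|^2=\|\bU^\T\tQ\bU\|=1-\sigma^2$, where $\sigma$ is the least singular value of the $d\times d$ matrix
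$\tU^\T\bU$. This matrix is square, so interchanging $\bU$ and $\tU$ does not change $\sigma$, and
$\|\bQ\tP\|=\|\bP\tQ\|$. It remains to apply the observation above to $\tP-\bP=\bQ\tP-\bP\tQ$.

\vspace{3mm}
{\bf Proof of Theorem \ref{th:main}}

\vspace{1mm}
\noindent
Put $\bX=\bP\tQ$. Since $\bP=\bS\bA$, we have $\bX=\bS\tA\tQ-\bS\bB\tQ$. In the first term use $\bS=\bS\bP$ and
$\tA\tQ=\tQ\tA\tQ$, and in the second use $\tQ=\bX+\bQ\tQ$. This gives
\begin{gather}
\label{eq:key}
\bX=\bS\bX\tA\tQ-\bS\bB\bX-\bS\bB\bQ\tQ .
\end{gather}
By Lemma \ref{lem:std}, $\|\bX\|=s$ and $\|\tA\tQ\|\leq\|\bB\|$. Taking norms in \eqref{eq:key}, we get
$s\leq\beta s+\beta s+\rho$, which is \eqref{eq:main}.

\vspace{3mm}
{\bf Proof of Proposition \ref{prop:sharp}}

\vspace{1mm}
\noindent
1. By \eqref{eq:S}, the equality $\bS\tA\tP\bQ=\bS\tP\tA\bQ$ reads $\bP\tP\bQ+\bS\bB\tP\bQ=\bS\tP\bB\bQ$.
Substituting $\tP=\bP+\Delta$, we obtain
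\begin{gather*}
\bS\bB\bQ=\bP\Delta\bQ+\bS\bB\Delta\bQ-\bS\Delta\bB\bQ ,
\end{gather*}
and therefore $\rho\leq(1+2\beta)s$.

2. For small $\varepsilon>0$ take
\begin{gather*}
\bH=\bA=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\tA=\begin{pmatrix}1-b&\varepsilon\\ \varepsilon&b\end{pmatrix}.
\end{gather*}
The matrix $\tA$ is positive definite, so it arises from $\delta=1$ and $\bE=\tA^{1/2}-\bH$. Here
$\beta=\sqrt{b^2+\varepsilon^2}$, $\rho=\varepsilon$, and $s=\sin\theta$, where $\theta\in(0,\pi/4)$ and
$\tan2\theta=2\varepsilon/(1-2b)$. Now let $\varepsilon\to0$.

\vspace{3mm}
{\bf Proof of Theorem \ref{th:terms}}

\vspace{1mm}
\noindent
Put $\bY=\bP\tP\bQ=-\bX\bQ$. Then
\begin{gather*}
\tP-\bP=\bY+\bY^\T+\big(\bQ\tP\bQ-\bP\tQ\bP\big).
\end{gather*}
By Lemma \ref{lem:std}, both $\bQ\tP\bQ$ and $\bP\tQ\bP$ have the norm $s^2$. Applying the observation twice, we get
\begin{gather}
\label{eq:blocks}
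\big\|\tP-\bP-\bZ-\bZ^\T\big\|\leq\|\bY-\bZ\|+s^2 .
\end{gather}
Multiply \eqref{eq:key} by $-\bQ$ on the right. Since $\bX\tA\tQ=\bX\tA$ and $\tA\bQ=\bB\bQ=\bD+\bP\bB\bQ$, we have
$\bX\tA\tQ\bQ=-\bY\bD+(\bP\tQ\bP)\bB\bQ$. Also $\bQ\tQ\bQ=\bQ-\bQ\tP\bQ$. The result is
\begin{gather*}
\cM(\bY)=\bS\bB\bQ-\bS(\bP\tQ\bP)\bB\bQ-\bS\bB(\bQ\tP\bQ),
\end{gather*}
so $\|\cM(\bY)-\bS\bB\bQ\|\leq2\beta s^2$. As $\|\bD\|\leq\|\bB\|$, any matrix $\bV$ satisfies
$\|\cM(\bV)\|\geq(1-2\beta)\|\bV\|$. For $\bV=\bY-\bZ$ this gives
\begin{gather*}
\|\bY-\bZ\|\leq\frac{2\beta s^2+\|\cM(\bZ)-\bS\bB\bQ\|}{1-2\beta}\,,
\end{gather*}
and \eqref{eq:terms} follows from \eqref{eq:blocks}.

\vspace{3mm}
{\bf Proof of Corollary \ref{cor:terms}}

\vspace{1mm}
\noindent
Since $\|\bD\|<\mm$, we can define $\cR(\bV)=\sum_{\mu>0}\mu^{-1}\bP_\mu\bV(\bI-\bD/\mu)^{-1}$. In view of
$\bS\bP_\mu=\bP_\mu/\mu$,
\begin{gather}
\label{eq:R}
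\cR(\bV)-\bS\,\cR(\bV)\bD=\bS\bV,\qquad\mbox{and hence}\qquad\|\cR(\bV)\|\leq\frac{\|\bS\bV\|}{1-\beta}\,.
\end{gather}
We estimate the residual $\cM(\bZ)-\bS\bB\bQ$ for the three choices of $\bZ$.

a) For $\bZ=\bS\bB\bQ$ the residual is $\bS\bB\bZ-\bS\bZ\bD$. Its norm is at most $2\beta\rho$.

b) For $\bZ=\bL_1=\cR(\bB\bQ)$ the residual is $\bS\bB\bL_1$ by \eqref{eq:R}. Its norm is at most
$\|\bS\bB\|\rho/(1-\beta)$.

c) Let $\bZ_i$ be the $i$-th term of the series \eqref{eq:T1}, taken with its sign. The factors $(\bI-\bD/\mu)^{-1}$ commute with each other, so
$\bZ_0=\cR(\bB\bQ)$ and $\bZ_{i+1}=-\cR(\bB\bZ_i)$. By \eqref{eq:R},
$\|\bZ_{i+1}\|\leq\beta\|\bZ_i\|/(1-\beta)$, and $\beta/(1-\beta)<1$. Thus the series converges and
$\bT_1=\cR(\bB\bQ-\bB\bT_1)$. Now \eqref{eq:R} gives $\cM(\bT_1)=\bS\bB\bQ$, that is, the residual for $\bZ=\bT_1$ is zero.

In each case $\bZ=\bP\bZ\bQ$, because $\bQ$ commutes with $\bD$. Insert these residuals and the bound
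$s^2\leq\rho^2/(1-2\beta)^2$ into \eqref{eq:terms}. Since $\rho\leq\|\bS\bB\|\leq\beta$ and
$(1-2\beta)^2\leq1-\beta\leq1$, we obtain \eqref{eq:W}, \eqref{eq:L} and \eqref{eq:T}.

\begin{thebibliography}{99}

\bibitem{Bhatia97}
R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

\bibitem{DK70}
C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation. III,
\emph{SIAM J. Numer. Anal.} {\bf 7} (1970), 1--46.

\bibitem{GNZ01}
N. Golyandina, V. Nekrutkin and A. Zhigljavsky, \emph{Analysis of Time Series Structure: SSA and Related
Techniques}, Chapman \& Hall/CRC, 2001.

\bibitem{Ipsen00}
I. C. F. Ipsen, An overview of relative $\sin\Theta$ theorems for invariant subspaces of complex matrices,
\emph{J. Comput. Appl. Math.} {\bf 123} (2000), 131--153.

\bibitem{IN17}
E. Ivanova and V. Nekrutkin, Two asymptotic approaches for the exponential signal and harmonic noise in Singular
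Spectrum Analysis, arXiv:1709.08651.

\bibitem{JW18}
M. Jirak and M. Wahl, Perturbation bounds for eigenspaces under a relative gap condition, arXiv:1803.03868.

\bibitem{Kato66}
T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.

\bibitem{N10}
V. Nekrutkin, Perturbation expansions of signal subspaces for long signals,
\emph{Statistics and Its Interface} {\bf 3} (2010), 297--319; arXiv:1001.1051.

\bibitem{RK89}
R. Roy and T. Kailath, ESPRIT---estimation of signal parameters via rotational invariance techniques,
\emph{IEEE Trans. Acoust. Speech Signal Process.} {\bf 37} (1989), 984--995.

\bibitem{Stewart73}
G. W. Stewart, Error and perturbation bounds for subspaces associated with certain eigenvalue problems,
\emph{SIAM Review} {\bf 15} (1973), 727--764.

\bibitem{Wahl19}
M. Wahl, On the perturbation series for eigenvalues and eigenprojections, arXiv:1910.08460.

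\end{thebibliography}

\end{document}
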